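# Traps and Global Convergence in Quasimetric Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasimetric Reinforcement Learning (QRL) learns optimal goal-reaching values by spreading states apart in a latent space while keeping every transition short. Its guarantees concern the global optimum of a nonconvex problem. We study whether training finds that optimum. First, we show that latent geometry cannot make the problem benign. A single MDP has arbitrarily bad local maxima for every asymmetric norm that is smooth on some open set, and for Interval Quasimetric Embeddings, in every latent dimension. Second, with the max-coordinate head and any fixed smooth spreading function of positive slope, gradient descent fails on a four-state MDP at every width. Third, we show that a spreading function that slides from short distances to long ones repairs training. With a lookup-table encoder and the same head, stochastic gradient descent then recovers the optimal values of every deterministic MDP in polynomially many steps. This holds from Gaussian initialization at polynomial width, and from one-hot initialization at the smallest width that can represent every value function.

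## 1 Introduction

Optimal goal-reaching costs obey the triangle inequality. Wang, Torralba, Isola and Zhang (2023) turned this fact into an algorithm, QRL. It embeds states in a latent quasimetric space, caps the length of each transition at its cost, and pulls random pairs of states apart. They prove that the maximizer over all quasimetrics is the optimal cost. No temporal-difference target is involved.

Their picture is a network of chains: separate two points as far as possible, and a shortest chain between them becomes taut. QRL, however, pulls on all pairs at once, in one shared latent space, by small steps. The chains might tangle. Tabular Q-learning has a convergence theorem for the algorithm itself (Watkins and Dayan, 1992). To our knowledge QRL has had none, even with a lookup table as its encoder.

A natural hope is that a well-chosen latent space of high dimension leaves room to undo any tangle. We prove that this hope is false for a broad class of spaces, and that a schedule on the loss gives global convergence nonetheless.

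Our contributions are as follows.

- **Every regular head has traps.** One MDP has local maxima with arbitrarily large value error, for every head in a class that includes those used by QRL, in every dimension (Theorem 1).
- **The unbounded loss comes from asymmetry.** For reversible dynamics, one universal head has all its local maxima within a factor $O(\log n)$ of optimal (Theorem 2).
- **Training falls into traps.** With a fixed spreading function, gradient descent fails at every width (Theorem 3).
- **A sliding spreading function converges globally.** The same gradient method then learns the optimal values of every deterministic MDP (Theorem 4).

All proofs are in Appendix B.

## 2 QRL Is Optimized in Latent Space

### 2.1 The Objective

Consider a deterministic MDP with a set $\mathcal S$ of $n$ states. Each transition $e=(a,b)$ has a cost $c_e\ge1$. Let $d^*(s,g)=-V^*(s;g)$ be the cost of a shortest path from $s$ to $g$.

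An encoder gives each state a latent $Z(s)\in\mathbb R^k$. A *head* is a quasimetric $d^{\rm head}_\vartheta$ on $\mathbb R^k$, possibly with trainable parameters $\vartheta$. The model is $d_Z(s,g)=d^{\rm head}_\vartheta(Z(s),Z(g))$, and QRL solves

$$
\max\ \mathbb E_{s\sim p_{\sf state},\,g\sim p_{\sf goal}}\big[\phi(d_Z(s,g))\big]
\quad\text{subject to}\quad
\mathbb E_{e\sim p_{\sf transition}}\big[(d_Z(e)-c_e)_+^2\big]\le\epsilon^2. \tag{1}
$$

We call $\phi$ the *spreading function*. It is the identity in the theory of Wang et al. (2023) and an increasing concave function in their experiments. We assume that $p_{\sf transition}$ gives every transition positive probability, so $\epsilon=0$ means hard constraints. A *sampled pair* is a pair $s\ne g$ of positive probability under $p_{\sf state}\times p_{\sf goal}$.

### 2.2 Heads

The simplest universal head is the **max head**,
$$d^{\rm head}(u,v)=\max_{j\le k}\,(u_j-v_j)_+ .$$
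It is the asymmetric part of Metric Residual Networks (MRN; Liu et al., 2023). It is also the special case through which Interval Quasimetric Embeddings (IQE; Wang and Isola, 2022b) are proved universal. Our first theorem covers a much larger class.

**Definition (Regular Head).** A head is *regular* if there are nonnegative, convex, positively homogeneous functions $N_\vartheta$ on $\mathbb R^k$, indexed by a nonempty open set of parameters, such that:

1. There are balls of arbitrarily large radius on which $d^{\rm head}_\vartheta(u,v)=N_\vartheta(u-v)$ for all these $\vartheta$.
2. The map $(x,\vartheta)\mapsto N_\vartheta(x)$ is positive and $C^3$ on some nonempty open set.

Examples include $\ell_p$ distances, MRN, IQE, and every nonzero piecewise-linear positively homogeneous head (Appendix A).

## 3 Every Regular Head Has Traps

### 3.1 A False Junction

Fix $r\ge3$. Take $r$ one-way corridors leading from $s_i$ to $u_i$, and $r$ more leading from $v_j$ to $g_j$. Each corridor has $r^2$ transitions of unit cost. Join them by unit-cost *junction* transitions $u_i\to v_i$ and $u_i\to v_{i+1}$, with indices modulo $r$. Add a transition of cost $H$ from every $s_i$ to every $g_j$.

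Let $p_{\sf state}$ be uniform on the $s_i$, let $p_{\sf goal}$ be uniform on the $g_j$, and let $p_{\sf transition}$ be uniform. Each start can reach only two goals cheaply.

**Theorem 1 (Universal Trap).** *Let $\epsilon\ge0$ and $H>(1+2\epsilon)(2r^2+1)$. For every regular head, in every dimension, and every nondecreasing concave $\phi$, problem (1) on this MDP has a local maximum at which*
$$d_Z(s,g)\le(1+2\epsilon)(2r^2+1)\quad\text{for all sampled pairs},$$
*although $d^*(s,g)=H$ with probability $1-2/r$. It is a local maximum jointly in the latents and the head parameters.*

The MDP does not depend on the head, and $H$ can be arbitrarily large. The theorem also applies to neural encoders. Latents depend continuously on weights, so any weights that output these latents form a local maximum.

**A physical picture.** Lay all corridors along one line. A taut transition resists sideways displacement like a spring, and a short one is a stiff spring. A spring acts on both its endpoints, whichever way the transition points. The zigzag $u_1\to v_2\leftarrow u_2\to v_3\leftarrow\cdots$ therefore holds all corridors together, as if they met at one state. The proof shows that every regular head behaves this way along some direction.

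### 3.2 The Unbounded Loss Comes from Asymmetry

Call an MDP *reversible* if every transition can be undone at the same cost.

**Theorem 2 (Reversible Dynamics).** *Let $\epsilon=0$ and $\phi(x)=x$, and optimize the latents freely.*

*(a) Let $N_0$ be any asymmetric norm, such as the one defining the max head. Use the head given by $N(x',x'')=(N_0(x')^2+\|x''\|_2^2)^{1/2}$ with $x''\in\mathbb R^n$. On every connected reversible MDP, every local maximum satisfies $\mathbb E\,d_Z\ge\mathbb E\,d^*/O(\log n)$.*

*(b) Use the max head with $k\ge2$, or IQE with components of size at least two. For every even $n\ge4$, some reversible $n$-state corridor with uniform $p_{\sf state}=p_{\sf goal}$ has a local maximum with $\mathbb E\,d_Z=O(1/n)\cdot\mathbb E\,d^*$.*

Thus the choice of head matters greatly for reversible dynamics. With one-way transitions, Theorem 1 rules out any such guarantee in terms of $n$.

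## 4 A Sliding Spreading Function Learns the Optimal Value

### 4.1 The Training Procedure

This section uses the max head and treats the matrix $Z\in\mathbb R^{n\times k}$ as the parameter. We call each column $z\in\mathbb R^{\mathcal S}$ a *coordinate*. Its *gap* on $(s,g)$ is $z_s-z_g$. The *winner* of a pair is the coordinate with the largest gap, with ties broken by least index. Gradients pass through the winner.

Each step takes a batch of pairs and a batch of transitions, written as probability weights $\alpha$, and updates

$$
Z\leftarrow Z-\eta\,\nabla_Z\Big[-\sum_{s,g}\alpha(s,g)\,\phi(d_Z(s,g))+\lambda\sum_e\alpha(e)\,(d_Z(e)-c_e)_+^2\Big],
\qquad \lambda=\frac1{4\eta}. \tag{2}
$$

This is gradient descent on the QRL Lagrangian with a fixed multiplier.

A batch sequence is *$B$-fair* if every sampled pair and every transition receives total weight at least one in any $B$ consecutive steps. Let $p_{\min}$ be the least probability of a sampled pair or a transition. Full batches are $\lceil1/p_{\min}\rceil$-fair. Independent minibatches of any size are fair with high probability, at the price of a logarithmic factor in $B$ (Appendix A).

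### 4.2 A Fixed Spreading Function Fails

**Theorem 3 (Failure at Every Width).** *Let $\phi$ be $C^1$ with $\phi'>0$. There are constants $\rho,\sigma_0>0$, depending only on $\phi$, with the following property. For every $H>2$ there is a four-state MDP with sampled pairs $(s_i,g_j)$, $i,j\in\{1,2\}$, in which $(s_2,g_2)$ has probability $\rho^2$ and $d^*(s_2,g_2)=H$, yet full-batch descent (2) satisfies*
$$d_Z(s_2,g_2)\le2\quad\text{at every step}.$$
*This holds for every width $k$, every $\eta\le\sigma_0$, and every initialization with entries in $[-\sigma_0,\sigma_0]$ and $d_Z(s_1,g_1)>0$.*

The failure is a race between coordinates. The winner of a frequent pair grows fastest and takes over the rarer pairs. All other coordinates then stop receiving gradient.

### 4.3 Global Convergence

To prevent the race, we make all distances grow together. Training proceeds in stages $i=1,2,\dots$. Stage $i$ sets $\tau_i=i\delta$ and runs $K$ steps of (2) with the **sliding ramp**

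$$\phi_i(x)=\min\{\max\{x,\ \tau_i-2\delta\},\ \tau_i\}.$$

We take its derivative to be one on the *window* $(\tau_i-2\delta,\tau_i)$ and zero elsewhere. A pair ahead of the window waits for it. A pair whose shortest path is taut falls behind the window and is left alone.

**Theorem 4 (Global Convergence).** *There is an absolute constant $C$ such that the following holds for every deterministic MDP, every $H\ge1$ and every $\beta\in(0,1)$. Initialize in either of two ways:*

- *One-hot: $k=n$ and $Z=-\sigma I$, with $0<\sigma\le1/4$.*
- *Gaussian: $k\ge C(n^3/\beta)^4$ and independent $\mathcal N(0,\sigma^2)$ entries, with $0<\sigma\le(32\log(6nk/\beta))^{-1/2}$.*

*Choose $0<\delta\le\sigma/(50n)$ and set*
$$\eta=\frac{\delta^2}{Cn^7B^3H},\qquad K=B\Big\lceil\frac{17n\delta}{\eta}\Big\rceil .$$
*Run $\lceil H/\delta\rceil$ stages on any $B$-fair batch sequence. At the end of each stage $i$, every sampled pair satisfies*
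$$\min\{d^*(s,g),\tau_i\}-\delta\ \le\ d_Z(s,g)\ \le\ d^*(s,g)+\delta .$$
*In the Gaussian case, this holds with probability at least $1-\beta$ over the initialization. The run takes $O(n^8B^4H^2/\delta^2)$ steps.*

In particular, every sampled distance up to $H$ is learned to accuracy $\delta$. Suppose that costs are integers, all pairs are sampled, and $H\ge\max d^*$. Then the greedy policy, which minimizes $c_{(s,s')}+d_Z(s',g)$, is exactly optimal.

**The width $n$ cannot be reduced.** On a directed unit-cost $n$-cycle, representing $d^*(i+1,i)=n-1$ requires a coordinate with gap one on every transition except $i\to i+1$. Gaps sum to zero around the cycle, so no coordinate serves two values of $i$.

**Why it works.** Each coordinate initially wins pairs that share one goal. Pulling lowers that goal, and the penalty drags nearby states down with it. The window keeps the range of every active coordinate at most about $\tau_i$. A coordinate's gap on any pair it did not initially win is smaller than its range by a fixed margin, so it cannot take over a pair that is still growing.

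## 5 Related Work

**Guarantees for quasimetric RL.** Wang et al. (2023) analyze global maximizers, as do Chowdhury et al. (2026) for data with random outcomes. Myers et al. (2025) prove convergence of an operator iteration on distance functions. Pitis et al. (2020), Liu et al. (2023) and Wang and Isola (2022a,b) study what heads can represent. The last of these papers also proposes positive homogeneity as an aid to optimization. Töpperwien et al. (2026) study hyperparameter sensitivity empirically. Our results concern local maxima and gradient trajectories in latent space.

**Unfolding and rigidity.** Finding shortest paths by stretching strings goes back to Minty (1957). With a Euclidean head, (1) is close to maximum variance unfolding (Weinberger and Saul, 2006). Theorem 2(a) combines the spare-dimension argument of Burer and Monteiro (2005) with Bourgain's embedding (1985). The quadratic estimate behind Theorem 1 is a prestress-stability argument in the sense of Connelly and Whiteley (1996). We transfer it to general heads through a third-derivative bound of the type used by Bach (2010).

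**Relaxation methods and curricula.** The proof of Theorem 4 uses the classical monotonicity of projections onto half-spaces (Agmon, 1954; Bauschke and Borwein, 1996). A single coordinate behaves like a growing sandpile (Aronsson, Evans and Wu, 1996; Prigozhin, 1996). Learning easy cases first is a familiar idea (Bengio et al., 2009). Here its role is to stop coordinates from capturing one another's pairs.

## 6 Implications

Universal approximation ensures that the optimal value can be represented. Theorem 1 shows that it coexists with arbitrarily bad local maxima for every regular head. A convergence proof for such a head must therefore control the training path. Theorem 4 does so using only a schedule on $\phi$.

**Scope.** Theorems 3 and 4 concern a lookup-table encoder, the max head and a fixed multiplier. The exponents in Theorem 4 are large and unoptimized. We have not tested the ramp experimentally, and we do not claim that neural QRL usually reaches the traps of Theorem 1.

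**Shared features and concave schedules.** With a neural encoder, pulling one state moves others, which can destroy the margin that our proof uses. Convergence in that setting remains open. So does convergence under the concave schedule $\min\{x,\tau_i\}$, which keeps pulling pairs that are already taut.

## A Discussion of the Assumptions

**Regular heads.** MRN with an unsquared Euclidean term is an asymmetric norm that is smooth on an open set. The same holds for Deep Norm and Wide Norm without their concave activations.

An IQE component is the measure of $\bigcup_j[u_{ij},\max(u_{ij},v_{ij})]$. On a ball whose center has widely separated entries, these intervals are disjoint, and the component equals $\sum_j(v_{ij}-u_{ij})_+$. Hence IQE-sum and IQE-maxmean are regular.

More generally, take a nonzero, continuous, positively homogeneous head with finitely many linear pieces. Choose a point $(u_0,u_0)$ that avoids every breakpoint hyperplane not containing the whole diagonal. Each linear piece near this point vanishes on the diagonal, so the head is locally a homogeneous function of $u-v$. The triangle inequality makes this function convex, and scaling produces arbitrarily large balls. Saturating heads, such as Poisson Quasimetric Embeddings (Wang and Isola, 2022a), are not covered.

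**Random batches are fair.** Suppose $Bp_{\min}\ge2$. By a Chernoff bound, a given pair or transition receives weight less than one in $B$ given steps with probability at most $e^{-Bp_{\min}/8}$. There are at most $2/p_{\min}$ such items, and the run length is polynomial in $n$, $B$, $H$ and $1/\delta$. A union bound shows that
$$B=O\Big(\frac1{p_{\min}}\log\frac{nH}{\delta\beta p_{\min}}\Big)$$
gives fairness with probability at least $1-\beta$.

## B Proofs

### B.1 Theorem 1: Universal Trap

Within the open set where $N_\vartheta(x)$ is positive and $C^3$, choose $(w,\vartheta_0)$ at which the Hessian in $x$ has maximal rank. The rank is then constant nearby. Rescale $w$ so that $N_{\vartheta_0}(w)=1$. We write $N$ for $N_\vartheta$.

**Lemma 1.** *There is a ball $U$ around $w$ such that the following holds for all $\vartheta$ near $\vartheta_0$ and all $y\in U$. Put $Q(x)=x^\top\nabla^2N(y)\,x$ and $R(x)=N(x)-\langle\nabla N(y),x\rangle$. Whenever $t>0$ and $x/t\in U$,*
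$$\frac67\cdot\frac{Q(x)}{2t}\le R(x)\le\frac87\cdot\frac{Q(x)}{2t}.$$

*Proof.* Since the rank is constant, the positive eigenvalues of the Hessian are bounded below near $(w,\vartheta_0)$. At a nearby point $p$, split a vector as $h=h_0+h_1$, with $h_0\in\ker\nabla^2N(p)$ and $h_1$ orthogonal to this kernel.

By convexity, the function $p'\mapsto h_0^\top\nabla^2N(p')h_0$ is nonnegative. It vanishes at $p$, so its gradient vanishes there. That is, $\nabla^3N(p)[h_0,h_0,\cdot]=0$. Hence, for a uniform constant $C_1$,
$$|\nabla^3N(p)[h,h,h]|\le4\|\nabla^3N(p)\|\,\|h\|\,\|h_1\|^2\le C_1\|h\|\;h^\top\nabla^2N(p)h .$$

For $x,y\in U$, put $h=x-y$ and $q(\theta)=h^\top\nabla^2N(y+\theta h)h$. We have shown $|q'|\le C_1\|h\|q$. If $U$ is small, Grönwall's inequality gives $\frac67q(0)\le q(\theta)\le\frac87q(0)$ on $[0,1]$.

Homogeneity gives $\langle\nabla N(y),y\rangle=N(y)$ and $\nabla^2N(y)y=0$. Therefore $q(0)=Q(x)$, and Taylor's formula reads $R(x)=\int_0^1(1-\theta)q(\theta)\,d\theta$. This proves the case $t=1$. The general case follows from $R(x)=tR(x/t)$. ∎

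**The configuration.** Let $L=r^2$, and let $m=2rL+2r+r^2$ be the number of transitions. Define $\kappa\ge0$ by $\kappa^2(2rL+r/2)=\epsilon^2m$. Then $\kappa\le2\epsilon$.

Place all states on a line, inside a ball where the head equals $N$, so that $Z(a)-Z(b)=(1+\kappa)w$ on corridor transitions and $Z(a)-Z(b)=(1+\kappa/2)w$ on junction transitions. Write
$$\Lambda=L(1+\kappa),\qquad \ell=1+\kappa/2,\qquad \Gamma=2\Lambda+\ell .$$
All sampled pairs are at distance $\Gamma\le(1+2\epsilon)(2r^2+1)<H$. The constraint in (1) holds with equality.

**An inequality near the configuration.** Consider any nearby $(Z,\vartheta)$, and put
$$A_i=Z(s_i)-Z(u_i),\quad X_{ij}=Z(u_i)-Z(v_j),\quad A'_j=Z(v_j)-Z(g_j),\quad Y_{ij}=A_i+X_{ij}+A'_j .$$
Let $\mathbb E$ average over independent uniform $i,j$, and let $\mathbb E_J$ average over the $2r$ junction transitions. Both have uniform marginals, so
$$\mathbb EY=\mathbb EA+\mathbb EA'+\mathbb E_JX. \tag{3}$$

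Apply Lemma 1 with $y=\mathbb EY/\Gamma$. For a random vector $W$, write $\operatorname{Var}W=\mathbb E\,Q(W-\mathbb EW)\le\mathbb E\,Q(W)$. We have $Q(\mathbb EY)=0$ and $Q(x+x')\le\frac32Q(x)+3Q(x')$. By independence of $i$ and $j$,
$$
\begin{aligned}
\mathbb E\,Q(Y)&=\operatorname{Var}Z(s_i)+\operatorname{Var}Z(g_j)\\
&\le\tfrac32\big(\mathbb E\,Q(A)+\mathbb E\,Q(A')\big)+3\big(\operatorname{Var}Z(u_i)+\operatorname{Var}Z(v_j)\big).
\end{aligned}
$$
The junction's averaging matrix $(I+\text{cyclic shift})/2$ has second singular value $\cos(\pi/r)\le1-2/r^2$. Thus
$$\operatorname{Var}Z(u_i)+\operatorname{Var}Z(v_j)\le\tfrac{r^2}{2}\,\mathbb E_JQ(X).$$
Using $\Gamma\ge2\Lambda$ and $\Lambda\ge r^2\ell$, we obtain
$$\frac{\mathbb E\,Q(Y)}{\Gamma}\le\frac34\Big(\frac{\mathbb E\,Q(A)}{\Lambda}+\frac{\mathbb E\,Q(A')}{\Lambda}+\frac{\mathbb E_JQ(X)}{\ell}\Big).$$
Since $\frac87\cdot\frac34=\frac67$, Lemma 1 gives $\mathbb E\,R(Y)\le\mathbb E\,R(A)+\mathbb E\,R(A')+\mathbb E_JR(X)$. By (3), the same inequality holds with $N$ in place of $R$. The triangle inequality along each corridor now yields
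$$\mathbb E\,d_Z(s,g)\le\sum_ef_e\,d_Z(e), \tag{4}$$
where $f_e=1/r$ on corridor transitions, $f_e=1/(2r)$ on junction transitions, and $f_e=0$ otherwise.

**Local maximality.** At a feasible point, the vector of excesses $(d_Z(e)-c_e)_+$ has norm at most $\epsilon\sqrt m$. At our configuration it has exactly this norm and is proportional to $f$. By Cauchy–Schwarz, the right side of (4) at any feasible point is at most its value $\Gamma$ at our configuration. Jensen's inequality gives $\mathbb E\,\phi(d_Z)\le\phi(\Gamma)$ at all nearby feasible points. ∎

### B.2 Theorem 2: Reversible Dynamics

**(a)** Let $Z$ be a local maximum, and let $h:\mathcal S\to\mathbb R$ be 1-Lipschitz for the metric $d^*$. The Euclidean block has dimension $n$, so it contains a unit vector $w$ orthogonal to all differences of latents in that block. For $t\in[0,1]$, put $Z_t(s)=\sqrt{1-t}\,Z(s)+\sqrt t\,h(s)w$. Then
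$$d_{Z_t}(s,g)^2=(1-t)\,d_Z(s,g)^2+t\,(h(s)-h(g))^2 .$$
Every $Z_t$ is feasible, and $t\mapsto\mathbb E\,d_{Z_t}$ is concave. Its local maximum at $t=0$ is therefore global, so $\mathbb E\,d_Z\ge\mathbb E|h(s)-h(g)|$.

Bourgain's construction (1985) provides, for every $n$-point metric, a random 1-Lipschitz function $h$ with $\mathbb E_h|h(s)-h(g)|\ge d^*(s,g)/O(\log n)$ for all $s,g$. Averaging over $h$ proves (a).

**(b)** Both heads have a direction $w$ with $N(w)=N(-w)=1$ such that $N$ is linear near $w$ and near $-w$, for all nearby head parameters. For the max head, take $w=(1,-1,0,\dots)$. For IQE, rescale a matrix with nonzero entries, zero row sums, and a unique row of largest $\ell_1$ norm.

Give the states $L_{n-1},\dots,L_3,L_1$ strictly increasing positions in $[0,\frac12]$. Give $R_1,R_3,\dots,R_{n-1}$ strictly increasing positions in $[\frac32,2]$. Connect them into the corridor
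$$L_1,\ R_3,\ L_3,\ R_5,\ L_5,\ \dots,\ R_{n-1},\ L_{n-1},\ R_1,$$
with costs equal to differences of position. Embed the states along $w$ at these positions. Every transition is tight and $d_Z\le2$, whereas $\mathbb E\,d^*=\Omega(n)$.

Give the link $R_iL_i$ weight $i-1$ for $i\ge3$, and give every other link weight one. The weights at $L_i$, and those at $R_i$, sum to $i$. Hence the sum of $Z(x)-Z(y)$ over all pairs with $x$ to the right of $y$ equals the weighted sum of the same differences over links.

Near our embedding, $d_Z(x,y)+d_Z(y,x)$ is one linear function of $Z(x)-Z(y)$ for all such pairs. The objective is therefore locally a positive combination of transition lengths. Each of these is already at its cap. ∎

### B.3 Theorem 3: Failure at Every Width

The transitions $s_1\to g_1$, $s_1\to g_2$ and $s_2\to g_1$ cost one. The other nine ordered pairs are transitions of cost $H$, so $d^*(s_2,g_2)=H$. Let $p_{\sf transition}$ be uniform. Let $p_{\sf state}$ and $p_{\sf goal}$ put masses $(1-\rho,\rho)$ on $(s_1,s_2)$ and $(g_1,g_2)$ respectively.

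Choose $a,b>0$ with $a\le\phi'\le b$ on $[0,2]$. Implicit constants depend only on $a$ and $b$. We take $\rho$ small, with $\rho b\le a/8$, and then take $\sigma=\sigma_0$ small in terms of $\rho$. Time $t$ is $\eta$ times the number of steps. The pair $(s_i,g_j)$ raises the $s_i$ entry and lowers the $g_j$ entry of its winner. When its distance is positive, it does so at rate $w_{ij}=p_{\sf state}(s_i)\,p_{\sf goal}(g_j)\,\phi'(d_Z(s_i,g_j))$.

**One coordinate captures all four pairs.** Let $z$ be the initial winner of $(s_1,g_1)$. Consider the period before any penalty is active. Start entries only rise, and goal entries only fall.

The gap of $z$ on $(s_1,g_1)$ grows at rate at least $a$. That of any other coordinate grows at rate at most $2\rho b$. So $z$ remains the winner, and $z_{s_1},-z_{g_1}\ge at/2-\sigma$. Every other entry of $Z$ has absolute value at most $\sigma+\rho bt$. After time $O(\sigma)$, therefore, $z$ also wins $(s_1,g_2)$ and $(s_2,g_1)$.

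From then on, $z_{s_2}$ and $-z_{g_2}$ grow at rate at least $a\rho/2$. Entries of other coordinates move at rate at most $\rho^2b\le a\rho/8$. By time $O(\sigma/\rho)$, the coordinate $z$ wins all four pairs. The other coordinates stop moving, with entries of size $O(\sigma)$.

Throughout this period, $|z_{s_1}+z_{g_1}|\le2\sigma+\rho bt$. So the period ends when $z_{s_1}-z_{g_1}$ first exceeds one, at a time between $1/(4b)$ and $2/a$. At that moment, with $\gamma=a/(16b)$,
$$z_{s_1},\,-z_{g_1}=\tfrac12+O(\rho),\qquad \gamma\rho\le z_{s_2},\,-z_{g_2}\le O(\rho).$$
Let $y$ equal $\frac12$ on both starts and $-\frac12$ on both goals. For small $\rho$,
$$\|z-y\|^2\le2(\tfrac12-\gamma\rho)^2+O(\rho^2)\le\tfrac12-\gamma\rho. \tag{5}$$

**The ball (5) is invariant.** Inside it, the four gaps of $z$ lie in $[\gamma\rho,2]$. So $z$ wins all four pairs, no cost-$H$ penalty is active, and no other coordinate moves.

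Put $\xi_{ij}=\mathbf 1_{s_i}-\mathbf 1_{g_j}$, so that $\xi_{22}=\xi_{12}+\xi_{21}-\xi_{11}$. For $e\in\{11,12,21\}$, put $r_e=\langle\xi_e,z-y\rangle$. One step adds to $z$ the vector
$$\sum_e\big(\eta f_e-(r_e)_+/24\big)\,\xi_e,$$
where $f_{11}=w_{11}-w_{22}$, $f_{12}=w_{12}+w_{22}$ and $f_{21}=w_{21}+w_{22}$. All three lie in $[a\rho/2,b]$. The change in $\|z-y\|^2$ is at most
$$\sum_e\Big[2r_e\big(\eta f_e-\tfrac{(r_e)_+}{24}\big)+6\big(\eta f_e-\tfrac{(r_e)_+}{24}\big)^2\Big]\le-\eta a\rho\sum_e|r_e|+O(\eta^2).$$

The distance can therefore grow only when $\sum_e|r_e|=O(\eta/\rho)$. The three $\xi_e$ span the vectors of sum zero, and the sum of the entries of $z$ is conserved and is $O(\sigma)$. So in that case $\|z-y\|=O(\sigma/\rho)$ both before and after the step, well inside the ball. Thus (5) holds forever, and $d_Z(s_2,g_2)\le2$. ∎

### B.4 Theorem 4: Global Convergence

**Initialization.** Call the initial winner of a sampled pair its *owner*. We need the following property.

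> **(S)** All entries lie in $[-\frac14,\frac14]$. If $z$ owns $(s,g)$, then $z_s=\max_xz_x$, and $z_x\ge z_g+\sigma$ for all $x\ne g$. Also $z_x\le z_s-\sigma$ whenever $(x,g)$ is a sampled pair that $z$ does not own.

Under (S), all pairs owned by one coordinate share a goal. The one-hot initialization clearly satisfies (S).

For the Gaussian initialization, put $u=\sqrt{3\log(6n^3/\beta)}$ and fix $(s,g)$. The owner is determined by the half-gaps $(z_s-z_g)/2\sim\mathcal N(0,\sigma^2/2)$. These are independent of the residuals $z_x-(z_s+z_g)/2\sim\mathcal N(0,3\sigma^2/2)$, where $x\ne s,g$. We exclude three events.

- Some owner has a residual larger than $u\sigma$ in absolute value. This has probability at most $2n^3e^{-u^2/3}=\beta/3$.
- Some owner has half-gap below $(u+1)\sigma$. Each coordinate exceeds this level with probability at least $e^{-(u+2)^2}/\sqrt\pi$, and $k\ge C6^{-4}e^{4u^2/3}$. For large $C$, this event has probability at most $\beta/3$.
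- Some entry lies outside $[-\frac14,\frac14]$. This has probability at most $2nk\,e^{-1/(32\sigma^2)}\le\beta/3$.

Outside these events, (S) holds. The rest of the proof is deterministic.

**Two kinds of move.** Let $P=\{y\in\mathbb R^{\mathcal S}:y_a-y_b\le c_e\text{ for all }e=(a,b)\}$. Suppose a transition $e=(a,b)$ has violation $v(e)=(d_Z(e)-c_e)_+>0$. Its *correction* moves an amount $v(e)/2$ from entry $a$ to entry $b$ of its winner. This is the orthogonal projection onto the half-space of $e$.

Since $\lambda=1/(4\eta)$, the penalty part of (2) replaces $Z$ by the $\alpha$-average of its corrections. We call this a *relaxation*. The spreading part consists of *pulls*. A pull of size $\theta$ on $(s,g)$ adds $\theta(\mathbf 1_s-\mathbf 1_g)$ to the winner. The pulls in one step have total size at most $\eta$.

All these moves are determined at the start of the step. We apply the relaxation first and then the pulls one at a time. "Time" includes the intermediate moments.

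The total size of all pulls in the run is at most $W=36BnH$. Put $\nu=210n^6B^2\eta$ and $\zeta=2\sqrt{\nu W}$. For large $C$, we have $\nu,\zeta\le\delta/20$.

We prove the following statement by induction over steps.

> **(∗)** In each step, a sampled pair in the batch is pulled exactly when its owner's gap lies in the window at the start of the step, and the pull acts on the owner.

Lemmas 2–6 concern an initial part of the run on which (∗) holds. On this part only owners move, because an unmoved coordinate violates no transition.

**Lemma 2 (Near feasibility).** *Every coordinate stays within Euclidean distance $\nu$ of $P$.*

*Proof.* Let $\Psi=\sum_z\operatorname{dist}(z,P)^2$, which is initially zero. A correction lowers $\Psi$ by at least $v(e)^2/2$. By convexity, a relaxation lowers it by at least $\frac12\sum_e\alpha(e)v(e)^2$. The pulls of one step raise $\sqrt\Psi$ by at most $2\eta$.

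Split the run into blocks of $B$ steps. In one block, let $R$ be the initial value of $\sqrt\Psi$, let $\bar v$ be the largest initial violation, and let $V=\sum_t\sum_e\alpha_t(e)v_t(e)^2$.

For any coordinate $z$, the vector $y_x=\min_{x'}(z_{x'}+d^*(x,x'))$ lies in $P$ and satisfies $0\le z_x-y_x\le n\bar v$. At most $n^2$ coordinates have moved, so $R\le n^3\bar v$.

By fairness, each transition has violation at most $\sqrt V$ at some step of the block. By Cauchy–Schwarz, each entry moves by at most $B\eta+\frac12\sqrt{BV}$ during the block. Hence $\bar v\le2\sqrt{BV}+2B\eta$.

If $R\ge R_0:=200n^6B^2\eta$, these bounds give $V\ge R^2/(16n^6B)$. The change in $\Psi$ over the block is then at most
$$-V/2+4B\eta(R+2B\eta)\le0 .$$
So $\sqrt\Psi\le R_0+2B\eta$ at the start of every block, and $\sqrt\Psi\le R_0+4B\eta\le\nu$ at all times. ∎

It follows that every coordinate satisfies
$$z_x-z_{x'}\le d^*(x,x')+2\nu. \tag{6}$$
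It also follows that no gap changes by more than $2\nu+2\eta\le3\nu$ within a step.

If some distances are infinite, replace $d^*$ below by its minimum with a constant much larger than $H$ and all entries in the run. This preserves (6) and the triangle inequality.

Now fix an owner $z$ with goal $g$. Call $s$ a *source* if $z$ owns $(s,g)$, and write $h_s=z_s-z_g$ and $D_s=d^*(s,g)$. Let $m$ be the smallest value of $z_g$ so far, and let $M$ be the largest value of any entry of $z$ so far.

**Lemma 3 (Comparison).** *Let $y\in P$. Suppose that, during a time interval, every pull on a source $s$ ends with $h_s\le y_s-y_g+2\nu$. Then $\max_x(z_x-y_x)$ rises by at most $\zeta$ during the interval, and $\min_x(z_x-y_x)$ falls by at most $\zeta$.*

*Proof.* Put $r=z-y$. A correction of $(a,b)$ with violation $v$ has $r_a-r_b\ge v$ and transfers $v/2$. So it cannot increase $\sum_xF(r_x)$ for any convex $F$, and neither can a relaxation.

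For differentiable convex $F$, a pull of size $\theta$ increases this sum by at most
$$\theta\,\big(F'(r_s)-F'(r_g)\big), \tag{7}$$
evaluated after the pull. Take $F(x)=(x-\mu)_+^2$, where $\mu$ is the initial maximum of $r$. Then (7) is at most $4\theta\nu$, so the sum never exceeds $4\nu W=\zeta^2$. For the minimum, take $F(x)=(\mu-x)_+^2$ with $\mu$ the initial minimum. ∎

**Lemma 4 (Gaps barely shrink).** *For every source $s$ and all times $t'\le t$,*
$$z_g(t)\le m(t)+2\nu+\zeta,\qquad z_s(t)\ge\min\{z_s(t')-2\nu,\ m(t)+D_s\}. \tag{8}$$
*Consequently $h_s(t)\ge h_s(t')-\delta/4$.*

*Proof.* Apply Lemma 3 to $y=d^*(\cdot,g)$, starting when $z_g$ equals $m(t)$. Its hypothesis holds by (6). Also by (6), the initial maximum of $z-y$ is at most $m(t)+2\nu$. This gives the first bound.

For the second, let $\ell=\min_x(z_x+d^*(s,x))$. By (6), $z_s-2\nu\le\ell\le z_s$. A correction of $e=(a,b)$ leaves $z_a$ above the old value of $z_b+c_e$, so it cannot lower $\ell$. Since $\ell$ is concave in $z$, a relaxation cannot lower it either. A pull lowers only $z_g$, which stays at least $m(t)$. Hence $\ell(t)\ge\min\{\ell(t'),m(t)+D_s\}$.

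Subtract the two bounds, using $m(t)\le z_g(t')$ and $D_s\ge h_s(t')-2\nu$. This gives $h_s(t)\ge h_s(t')-4\nu-\zeta$. ∎

**Lemma 5 (One stage).** *(a) During stage $i$, each entry of $z$ stays within $4\delta$ of its value at the start of the stage. (b) By the end of stage $i$, each $h_s$ has reached $\min\{D_s,\tau_i\}-\delta/2$.*

By Lemma 4, part (b) implies that from then on
$$h_s\ge\min\{D_s,\tau_i\}-3\delta/4. \tag{9}$$

*Proof.* We use induction on $i$. Part (b) is trivial for $i=0$. At the start of stage $i$, choose $y^\circ\in P$ within $\nu$ of $z$, and set
$$y_x=\min\{y^\circ_x,\ y^\circ_g-3\delta+d^*(x,g)\}.$$
Then $y\in P$ and $0\le y^\circ-y\le3\delta$. By (9) for stage $i-1$, every source satisfies
$$y_s-y_g=\min\{y_s^\circ-y_g^\circ+3\delta,\ D_s\}\ge\min\{D_s,\ \tau_i+\delta\}.$$
Every pull in stage $i$ ends with $h_s\le\min\{D_s+2\nu,\tau_i+3\nu\}$, so Lemma 3 applies. The entries of $z-y$ start in $[-\nu,3\delta+\nu]$ and leave this interval by at most $\zeta$. This proves (a).

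Suppose (b) fails for $s$. Since (b) holds for $i-1$, we must have $D_s>\tau_{i-1}$. Throughout the stage, then,
$$\tau_i-2\delta<h_s<\min\{D_s,\tau_i\}-\delta/2 .$$
By (∗) and fairness, the pulls on $s$ have total size at least $\eta K/B\ge17n\delta$.

Apply (7) with $F(x)=x^2$. These pulls lower $\|z-y\|^2$ by at least $17n\delta^2$. Other pulls raise it by at most $\zeta^2$ in total, and relaxations do not raise it. Its initial value is at most $n(3\delta+\nu)^2$. It would therefore become negative, a contradiction. ∎

**Lemma 6 (Other pairs stay below the window).** *Suppose $z$ has moved and the current stage is $i$. Then $M-m\le\tau_i+(40n+4)\delta$. Moreover, the gap of $z$ on every sampled pair it does not own is at most $\tau_i-2\delta$.*

*Proof.* We first note two invariants. Every $x\ne g$ has $z_x\ge m+\sigma$. Every $x$ such that $(x,g)$ is sampled but not owned by $z$ has $z_x\le M-\sigma$. Both hold initially by (S), and pulls preserve them. Since costs are at least one, a correction never lowers an entry below $m+1$ or raises one above $M-1$. So relaxations preserve both invariants and change neither $M$ nor $m$.

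The gap of $z$ on any unowned sampled pair is therefore at most $M-m-\sigma$. Since $\sigma\ge50n\delta$, the second claim follows from the first.

Call stage $i$ *critical* if some source has $\tau_i-3\delta\le D_s\le\tau_i+\delta$. There are at most $5n$ critical stages. By Lemma 5(a), each raises $M-m$ by at most $8\delta$.

Now let $t$ be the start of a step that pulls a source $s$ in a noncritical stage $i$. By (6), $D_s>\tau_i-3\delta$, and hence $D_s>\tau_i+\delta$. Let $t'\le t$ be the time at which the current value of $M$ was first attained.

If $t'=0$, then $z_s(t')=M$ by (S). Otherwise $M$ was attained by a pull in some stage $i'\le i$, so $M\le z_g(t')+\tau_{i'}+3\nu$. By (9), $h_s(t')\ge\tau_{i'}-2\delta$. In both cases $z_s(t')-2\nu\ge M-3\delta$. Since $h_s(t)<\tau_i$, the bounds (8) give
$$\min\{M-3\delta,\ m+D_s\}\le z_s(t)<m+2\nu+\zeta+\tau_i<m+D_s .$$
Thus $M-m<\tau_i+3\delta+2\nu+\zeta$. The step raises $M-m$ by at most $2\eta$, which leaves it at most $\tau_i+4\delta$.

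Finally, the first move of $z$ is a pull. Just before it, $M-m$ equals the initial gap of the sources, which lies in the window. Adding the contributions of the critical stages proves the first claim. ∎

**Completing the induction.** Suppose (∗) has held so far, and consider the next step, in stage $i$. Let $z$ own $(s,g)$. By Lemma 6, every other coordinate that has moved has gap at most $\tau_i-2\delta$ on this pair.

The owner also beats every other unmoved coordinate. If no relaxation has changed $z$, then $h_s$ is at least its initial value, and ties are broken as they were initially. Otherwise $z$ has violated some transition, so $M-m>1$. Lemma 6 and (9) then give $h_s\ge1-(40n+6)\delta\ge3/4$. Unmoved coordinates have gaps at most $1/2$.

Hence $d_Z(s,g)$ lies in the window exactly when $h_s$ does, and in that case $z$ is the winner. This proves (∗) for the whole run.

The lower bound in the theorem follows from (9), and the upper bound follows from (6). The number of steps is $\lceil H/\delta\rceil K\le W/\eta=O(n^8B^4H^2/\delta^2)$. ∎
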